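# Continuous adaptation with nearly optimal disturbance gain for systems with piecewise algebraic parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction of $f(x,\theta)$ from the measurement $y=f(x,\theta)+\delta$, with $\theta$ unknown in a convex body. We assume that $f$ is Lipschitz in $\theta$ and that its superlevel sets in $\theta$ are determined by the signs of boundedly many polynomials of bounded degree. This covers Lipschitz monotone functions of a linear functional, interconnections of dead-zones and saturations, and ReLU networks of any fixed architecture, with unbounded and discontinuous regressors.

For every $\gamma>1$ we construct a locally Lipschitz differential equation of finite order whose prediction error satisfies $\int e^2\le\gamma^2\int\delta^2+c$. No excitation or switching is needed, and $c$ can be made arbitrarily small without raising the order. The adaptation gains grow polylogarithmically with the energy of the regressor; freezing them leaves an arbitrarily small residual term. A gain below one is impossible, and for a scalar member of the class no continuous certainty-equivalence estimator has finite gain. The order is large in general, but for monotone models with $d$ parameters, $O(d^2)$ states give gain $O(\sqrt d)$. Convergence of parameter estimates is not claimed.

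**Keywords:** nonlinear parametrization, adaptive prediction, $L_2$ gain, dead-zone, ReLU networks, certainty equivalence

## 1 Introduction

For linearly parameterized models the gradient algorithm has finite order, gives a square-integrable prediction error without excitation, and has the best possible $L_2$ gain from disturbance to error, namely one [9]. Much of adaptive control rests on these facts. Attempts to keep them under nonlinear parametrization have followed two routes.

The first restricts the nonlinearity. Tyukin, Prokhorov and van Leeuwen [17], [18] obtained a square-integrable error, without dominating feedback, for functions that are monotone in one linear functional of the parameters. Monotonicity also underlies later designs [14], [15]. A sum of two dead-zones with separate parameters is already outside the class of [17]. Inside that class, the algorithm has a finite disturbance gain when the slope of the nonlinearity is bounded away from zero, but not for a single dead-zone (Example 1).

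The second route admits general nonlinearities and pays with memory or excitation. The global $H^\infty$ training algorithms of [8] are infinite-dimensional. The recent regulator of [13] covers deep ReLU networks in a discrete-time stochastic setting, but it minimizes a criterion over the whole data record. Supervisory schemes [11], [4] switch among candidate models, and in general gain accuracy through a larger bank or through persistent excitation. The convergence results of [3] need a nonlinear excitation condition.

Here we recover the three properties of the linear case, with any gain above one, for all Lipschitz piecewise algebraic parametrizations and for the whole class of [17]. The estimator is an explicit ordinary differential equation. We know of no earlier adaptation law of finite order with a global finite gain for multilayer ReLU networks.

The estimator carries a fixed number of overlapping cells in parameter space and deforms them continuously. Each incoming polynomial inequality stretches the cells so that, for any parameter not extremely close to the boundaries, most inequalities have a definite sign on its cell. The cells can then act as finitely many experts.

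Several ingredients are borrowed. The deformation is a regularized flow version of Tyler's iteration [16] for the normalization known from Forster's theorem [7]. Repeated use of this normalization to decide a fraction of the remaining signs appears, in batch form, in [12] and [5]. Polynomial lifting is used to find homogeneous subsets of semialgebraic relations in [1]. Our weights follow the fixed-share rule [10], and Theorem 2 is related to the rescaled perceptron [6]. What we add is the on-line tree of frames and a storage function that pays for the motion of its cells.

Section 2 states the assumptions. Section 3 presents the algorithms and their properties, Section 4 gives examples, and Section 5 lists what remains open. All proofs are collected in the Appendix.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, let $X$ be a Borel subset of a Euclidean space, and let $f:X\times\Omega\to\mathbb R$ be Borel. We measure $x(t)\in X$ and

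$$y(t)=f(x(t),\theta)+\delta(t).\tag{1}$$

Time may be a component of $x$. Equation (1) arises in the control problem of [17]. There, a feedback that cancels a prediction $\hat y$ of the uncertain term gives the error model

$$\dot\psi=f(x,\theta)+\delta-\hat y-\varphi(\psi),\tag{2}$$

so that $y=\dot\psi+\varphi(\psi)+\hat y$. In [17], $\delta=0$ and $\hat y=f(x,\hat\theta)$.

**Assumption 1 (Growth in parameters).** There is a known Borel function $\ell\ge0$ with $|f(x,\theta)-f(x,\theta')|\le\ell(x)|\theta-\theta'|$.

Of the signals we require only that $x(\cdot)$ be measurable and that $\ell(x(\cdot))$ and $\delta(\cdot)$ be locally square-integrable.

Let $S(x)=[f_-(x),f_+(x)]$ be the range of $f(x,\cdot)$. For an integer $m\ge1$, let $\Phi(\theta)\in\mathbb R^k$, $k=\binom{d+m}{d}$, list the monomials of degree at most $m$.

**Assumption 2 (Piecewise algebraic level sets).** For some $m,L\ge1$ there are Borel unit vectors $a_1(x,s),\dots,a_L(x,s)\in\mathbb R^k$ and a Borel function $B$ with values in $\{0,1\}$ such that

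$$\mathbf 1[f(x,\theta)>s]=B\big(x,s,\operatorname{sign}a_1^T\Phi(\theta),\dots,\operatorname{sign}a_L^T\Phi(\theta)\big)\tag{3}$$

whenever $f_-(x)<s<f_+(x)$ and none of the numbers $a_l^T\Phi(\theta)$ is zero.

Monotonicity in a linear functional gives $m=L=1$. The assumption does not make $f$ linear in $\Phi(\theta)$ or in any other finite list of features, and it leaves the dependence on $x$ free.

We seek an estimator

$$\dot z=F(z,x,y),\qquad \hat y=Y(z,x),\qquad z\in\mathbb R^N,\tag{4}$$

locally Lipschitz in $z$ on an open domain, whose error $e=\hat y-f(x,\theta)$ satisfies

$$\int_{t_1}^{t_2}e^2\,dt\le\gamma^2\int_{t_1}^{t_2}\delta^2\,dt+c\tag{5}$$

for all $\theta\in\Omega$, all signals and all $0\le t_1<t_2$. The output $Y$ has no access to the current value of $y$.

## 3 Main Results

Fix $\gamma>1$ and put

$$\beta=\frac{\gamma^2-1}{7\gamma^2+1},\qquad \eta=\frac1{8\sqrt k},\qquad h=\Big\lceil\frac{4kL}\beta\Big\rceil,\qquad \tau=\frac1{m(d+2)}.$$

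Choose an $\eta/2$-net $\zeta_1,\dots,\zeta_n$ of the unit sphere of $\mathbb R^k$, with $n\le(1+32\sqrt k)^k$. Choose a smooth partition of unity $\pi_1,\dots,\pi_n$ on the sphere with $\pi_j(u)=0$ for $|u-\zeta_j|\ge\eta$. Let $H\ge1$ bound $\sum_j|\nabla\pi_j|$.

Words in the alphabet $\{1,\dots,n\}$ are called *nodes* if their length is below $h$, and *leaves* if it equals $h$. The state consists of an invertible $k\times k$ matrix $A_\nu$ (a *frame*) for each node $\nu$, a weight $w_\lambda$ for each leaf $\lambda$, and a scalar $\Lambda$. For a frame $A$ and a unit vector $a$ set

$$\hat a(A)=\frac{A^{-T}a}{|A^{-T}a|},\qquad K(A,a)=\frac{A^{-T}(aa^T+e^{-2\Lambda}I)A^{-1}}{\operatorname{tr}\big[A^{-T}(aa^T+e^{-2\Lambda}I)A^{-1}\big]}.$$

Each word has a vote $\sigma$ on the sign of $a^T\Phi(\theta)$ and an undecided fraction $\mu$. They start from $\sigma_\emptyset=0$ and $\mu_\emptyset=1$. With $\xi_{\nu j}=\zeta_j^T\hat a(A_\nu)$ and $\kappa(\xi)=(|\xi|-\eta)_+^2$, define

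$$\mu_{\nu j}(a)=\mu_\nu(a)\big(1-\kappa(\xi_{\nu j})\big),\qquad \sigma_{\nu j}(a)=\sigma_\nu(a)+\mu_\nu(a)\,\kappa(\xi_{\nu j})\operatorname{sign}\xi_{\nu j}.\tag{6}$$

Thus $0\le\mu\le1$ and $|\sigma|\le1-\mu$. Writing $a_l=a_l(x,s)$, form the opinion of each leaf on whether $f>s$, and the weighted opinion:

$$q_\lambda(s)=\sum_{\epsilon\in\{\pm1\}^L}B(x,s,\epsilon)\prod_{l=1}^L\frac{1+\epsilon_l\sigma_\lambda(a_l)}2\in[0,1],\qquad p(s)=\sum_\lambda w_\lambda q_\lambda(s).\tag{7}$$

Let $\operatorname{sat}$ be the projection onto $[0,1]$, and let

$$\chi_1(p)=\operatorname{sat}\frac{p-2\beta}{\beta},\qquad \chi_2(p)=\operatorname{sat}\frac{p-3\beta}{1-6\beta}.$$

Throughout, integrals in $s$ run over $S(x)$. The prediction and an amplified measurement are

$$\hat y=f_-(x)+\int\chi_2(p(s))\,ds,\qquad v=\hat y+\frac{\gamma^2}{\gamma^2-1}(y-\hat y).\tag{8}$$

For a function $\omega(s)$, put $\bar\omega(s)=1-\omega(s)$ if $s<v$ and $\bar\omega(s)=\omega(s)$ if $s\ge v$. Then $\bar q_\lambda(s)$ measures the disagreement between leaf $\lambda$ and $v$ at level $s$. With $r(s)=2|v-s|\chi_1(\bar p(s))$, the adaptation algorithm is

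$$\begin{aligned}\dot A_\nu&=\Gamma_{|\nu|}\,\frac kh\Big[\int r\sum_{l=1}^L\mu_\nu(a_l)\Big(K(A_\nu,a_l)-\frac Ik\Big)ds\Big]A_\nu, & A_\nu(0)&=I,\\ \dot w_\lambda&=\Gamma_h\int r\,\big[w_\lambda(\bar p-\bar q_\lambda)+\beta(n^{-h}-w_\lambda)\big]ds, & w_\lambda(0)&=n^{-h}.\end{aligned}\tag{9}$$

The gains are $\Gamma_i=\Lambda^3(16kH\Lambda)^i$, where

$$\dot\Lambda=e^{-\tau\Lambda}\ell(x)^2,\qquad\Lambda(0)=\Lambda_0.\tag{10}$$

**Theorem 1 (Nearly optimal gain).** *Let Assumptions 1 and 2 hold, let $\gamma>1$, and let $\Lambda_0\ge\log(2n^h/\beta)$ be an integer. There is a constant $C$, depending only on $\Omega,m,L,\gamma$, with the following properties.*

*P1) Equations (8)–(10) form an estimator (4) of order at most $(k^2+1)n^h+1$. Its solution is unique and exists for all $t\ge0$, and $\hat y\in S(x)$.*

*P2) Inequality (5) holds with $c=C/\Lambda_0$. If $\theta$ varies measurably in $\Omega$, it holds on every interval on which $\theta$ is constant.*

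*P3) If (10) is replaced by $\Lambda\equiv\Lambda_0$, the state stays in a compact set independent of the signals, and (5) holds with $c$ replaced by*

$$C\Lambda_0^{-2}+Ce^{-2\tau\Lambda_0}\int_{t_1}^{t_2}\ell(x)^2\,dt.$$

The order does not depend on $\Lambda_0$, and hence not on the accuracy or the horizon. Since

$$\Lambda(t)=\tau^{-1}\log\Big(e^{\tau\Lambda_0}+\tau\int_0^t\ell(x)^2\,dt'\Big),$$

the gains in P2 grow only like powers of $\log t$ when $\ell(x(t))$ is bounded. The inclusion $\hat y\in S(x)$ means that the compensating term never leaves the range of the model.

The tree is very large: for fixed $\gamma$, our bound on its order is $\exp O(k^2L\log k)$. When $L=1$, a single frame suffices if a larger gain is accepted.

In that case we may assume that $B(x,s,\epsilon)=1$ exactly when $\epsilon=1$. To arrange this, change the sign of $a=a_1$ if necessary, or, if $B$ does not depend on $\epsilon$, replace $a^T\Phi$ by a constant polynomial $\pm1$. Take a frame $A$ and a vector $g\in\mathbb R^k$, and put

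$$v=y,\qquad p(s)=\operatorname{sat}\big(\tfrac12+5k\,g^T\hat a(A)\big),\qquad r(s)=2|y-s|\,\bar p(s).$$

The reduced algorithm is

$$\begin{aligned}\hat y&=f_-(x)+\int p\,ds,\\ \dot A&=\Lambda^3\Big[\int r\Big(K(A,a)-\frac Ik\Big)ds\Big]A, & A(0)&=I,\\ \dot g&=16k\Lambda^3\int r\Big(\operatorname{sign}(y-s)\,\hat a(A)-\frac g{10k}\Big)ds, & g(0)&=0.\end{aligned}\tag{11}$$

**Theorem 2 (Quadratic order).** *Let Assumptions 1 and 2 hold with $L=1$, and let $\Lambda_0\ge1$ be an integer. Then (10), (11) has properties P1–P3, with order $k^2+k+1$ and gain $\gamma=6\sqrt k$.*

Neither algorithm predicts by substituting a parameter estimate into $f$. The next statement shows that, on this class, the usual continuous substitution must be given up. It also shows that the threshold $\gamma=1$ cannot be lowered.

**Proposition 1 (Limitations).**

*(i) If $f(x,\cdot)$ is nonconstant for some $x$, no predictor satisfies (5) with $\gamma<1$.*

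*(ii) Let $f(x,\theta)=(x_2-|\theta-x_1|)_+$, with $X=\mathbb R\times[0,1]$ and $\Omega=[0,1]$. Assumptions 1 and 2 hold with $\ell=1$, $m=1$, $L=2$. Suppose a causal rule, with any amount of memory, produces for all signals an estimate $\hat\theta(t)\in\mathbb R$ continuous in $t$. Then $\hat y=f(x,\hat\theta)$ violates (5) for all finite $\gamma$ and $c$.*

We return to the control problem. Let $\varphi$ be continuous with $\varphi(\psi)\psi>0$ for $\psi\ne0$, and let $Q(\psi)=\int_0^\psi\varphi$ tend to infinity with $|\psi|$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $\hat y$ in (2) be generated by either algorithm, with (10), from $y=\dot\psi+\varphi(\psi)+\hat y$. Along every closed-loop solution on $[0,T]$ with $\ell(x(\cdot))\in L_2[0,T]$,*

$$2Q(\psi(T))+\int_0^T\big(\dot\psi^2+\varphi(\psi)^2\big)dt\le2Q(\psi(0))+\Big((1+\gamma)\|\delta\|_{L_2[0,T]}+\sqrt{C/\Lambda_0}\Big)^2.$$

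*If such a solution exists for all time and $\delta\in L_2$, then $\psi$ is bounded and $\psi(t)\to0$.*

This extends the integral bounds and the regulation property in Theorem 1 of [17] to the present class and to nonzero disturbances. Unlike the realization in [17], it uses $\dot\psi$. An error in that signal enters (1) as a further disturbance.

## 4 Examples

*Example 1. Monotone parametrizations.* Assumption 2 of [17] provides $\alpha(x)$ and $D$ such that $f(x,\theta')>f(x,\theta)$ implies $\alpha^T\theta'>\alpha^T\theta$, and

$$|f(x,\theta')-f(x,\theta)|\le D|\alpha^T(\theta'-\theta)|.$$

With $\alpha$ Borel, put $s^*=\max\{\alpha^T\theta:\theta\in\Omega,\ f(x,\theta)\le s\}$. Then $f(x,\theta)>s$ exactly when $\alpha^T\theta>s^*$. Our assumptions therefore hold with $\ell=D|\alpha|$ and $m=L=1$. Theorem 2 gives gain $6\sqrt{d+1}$ at order $d^2+3d+3$, with no lower bound on the slope.

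By comparison, the basic law of [17] has the differential form

$$\dot{\hat\theta}=\Gamma\alpha(x)\big(y-f(x,\hat\theta)\big).$$

Take $f=(\theta-x)_+$, $\Omega=[0,1]$, $\theta=0$ and $\hat\theta(0)=1/4$. Necessarily $\alpha(0)>0$ and $\alpha(1/2)>0$. While $x=1/2$, a constant disturbance $\delta=\varepsilon$ moves $\hat\theta$ to $1/2$ with energy $\varepsilon/(4\Gamma\alpha(1/2))$. Then $x=0$, $\delta=0$ returns it to $1/4$ with error energy $3/(32\Gamma\alpha(0))$. Repeating this cycle with $\varepsilon=2^{-i}$ gives $\delta\in L_2$ and $e\notin L_2$.

*Example 2. Loss of monotonicity.* The model $\sin\theta x$, $\theta\in[0.6,1.4]$, is handled in [17] by steering $x$ into a region of monotonicity and suspending adaptation elsewhere. For $0<|x|\le R$, the equation $\sin\theta x=s$ has at most $R+2$ roots $\theta_l(x,s)$ in $\Omega$. The signs of the polynomials $\theta-\theta_l$ determine whether $f>s$. Theorem 1 thus applies on the whole range $|x|\le R$, with $m=1$ and $L=\lceil R\rceil+2$.

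*Example 3. Networks of hard nonlinearities.* Let $f(x,\theta)=G(b(x),\theta)$, where $G$ is semialgebraic and $b$ is any Borel map. By the Tarski–Seidenberg theorem, the relation $G(b,\theta)>s$ is determined by the signs of finitely many polynomials in $(b,s,\theta)$.

Fix $(b,s)$ and normalize their coefficient vectors in $\theta$. A polynomial that vanishes identically in $\theta$ has a known sign; absorb this sign into $B$ and replace the polynomial by $1$. This gives (3). Hence Theorem 1 covers every such $f$ that satisfies Assumption 1.

In particular, it covers every expression built from parameters and known functions of $x$ by finitely many sums, products, minima and maxima. Among these are actuators with unknown slopes, break points and saturation levels. So are ReLU networks of any fixed depth and width, with all weights and biases unknown in a box. For the networks, $\ell(x)\le C(1+|x|)$ on the whole input space.

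## 5 Conclusion

For Lipschitz parametrizations with piecewise algebraic level sets, continuous adaptation of finite order comes arbitrarily close to the disturbance gain of the linear theory. It needs neither monotonicity, smoothness nor excitation. Continuous certainty equivalence, on the other hand, already fails for one scalar parameter.

We have not addressed parameter convergence or realization without $\dot\psi$. We also do not know how far the order in Theorem 1 can be reduced, or whether P2 is attainable with bounded adaptation gains.

## 6 Appendix

Constants $C$ may change from line to line and depend only on $\Omega,m,L,\gamma$. The symbol $\vartheta\in\Omega$ denotes a comparison parameter. It is used only in the analysis and does not affect the trajectory of the estimator. Put

$$u(A,\vartheta)=\frac{A\Phi(\vartheta)}{|A\Phi(\vartheta)|},\qquad U(A,\vartheta)=\log\frac{|A\Phi(\vartheta)|}{|\Phi(\vartheta)|},\qquad\omega_\vartheta(s)=\mathbf 1[f(x,\vartheta)>s].$$

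Call a level $s\in S(x)$ *marginal* for $\vartheta$ if $|a_l^T\Phi(\vartheta)|<e^{-\Lambda}|\Phi(\vartheta)|$ for some $l$. Let $M_\vartheta(t)$ be the integral of $|v-s|$ over the marginal levels. The length $\Delta$ of $S(x)$ is at most $\ell(x)\operatorname{diam}\Omega$.

**Lemma 1 (One frame).** *Let $\Lambda(t)\ge1$ be nondecreasing, and let*

$$\dot A=\Big[\int\sum_l\rho_l(t,s)\Big(K(A,a_l)-\frac Ik\Big)ds\Big]A,\qquad A(0)=I,$$

*where $\rho_l\ge0$ and $\rho=\int\sum_l\rho_l\,ds$ is locally integrable. Then:*

*(a) The singular values of $A$ lie in $[e^{-2\Lambda},e^{2\Lambda}]$. In particular, $|U|\le2\Lambda$.*

*(b) $|\dot u|\le\rho$ and $\dot U=\int\sum_l\rho_l\big(u^TK(A,a_l)u-1/k\big)ds$.*

*(c) $0\le u^TK(A,a_l)u\le1$, and $\hat a_l^Tu$ has the sign of $a_l^T\Phi(\vartheta)$. At a non-marginal level, $u^TK(A,a_l)u\le2(\hat a_l^Tu)^2$.*

*Proof.* The matrix $K$ is positive semidefinite with trace one. Hence $\det A\equiv1$ and $\|K-I/k\|\le1$. Differentiating $u$ and $U$ gives (b).

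The matrix $W=A^TA$ satisfies

$$\dot W=-\frac{2\rho}kW+\int\sum_l\tilde\rho_l\,(a_la_l^T+e^{-2\Lambda}I)\,ds$$

with scalars $\tilde\rho_l\ge0$. Fix $t$. The positive semidefinite matrices with $\lambda_{\max}\le(1+e^{2\Lambda(t)})\lambda_{\min}$ form a closed convex cone. This cone contains $I$ and all forcing terms up to time $t$, so by variation of constants it contains $W(t)$. Since $\det W=1$ and $1+e^{2\Lambda}\le e^{4\Lambda}$, we obtain (a).

For (c), note that $\hat a^Tu=a^T\Phi/(|A^{-T}a|\,|A\Phi|)$. The trace in the definition of $K$ is at least $|A^{-T}a|^2$, so

$$u^TKu\le\frac{(a^T\Phi)^2+e^{-2\Lambda}|\Phi|^2}{|A^{-T}a|^2|A\Phi|^2}.$$

At a non-marginal level the numerator is at most $2(a^T\Phi)^2$. ∎

**Lemma 2 (Integration over levels).** *For measurable $\omega:S(x)\to[0,1]$ put $J(\omega)=\int2|v-s|\,\bar\omega(s)\,ds$. Then*

$$J(\omega)+\operatorname{dist}(v,S(x))^2\ge\Big(v-f_--\int\omega\,ds\Big)^2.$$

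*For $\omega=\omega_\vartheta$, both sides equal $(v-f(x,\vartheta))^2$.*

*Proof.* Put $v_0=f_-+\int\omega\,ds$, and regard the left side as a function of $v$. For $v\in S(x)$ its derivative is

$$2\int_{f_-}^v(1-\omega)\,ds-2\int_v^{f_+}\omega\,ds=2(v-v_0).$$

For $v>f_+$ the derivative is $2(f_+-v_0)+2(v-f_+)$, and for $v<f_-$ it is $2(f_--v_0)+2(v-f_-)$. Thus the two sides differ by a constant, which is the value of $J(\omega)\ge0$ at $v=v_0$. For $\omega_\vartheta$ we have $v_0=f(x,\vartheta)$, and this value is zero. ∎

**Lemma 3 (Removal of marginal levels).** *Let $\Lambda$ obey (10) with an integer $\Lambda_0\ge1$. Let $\hat y\in S(x)$, and let $v-\hat y$ be locally square-integrable. Suppose that $c_1,c_2>0$ and that for each $\vartheta\in\Omega$ there is a locally absolutely continuous function $V_\vartheta(t)$ with $|V_\vartheta|\le C\Lambda^{-2}$ and*

$$\dot V_\vartheta\le c_1(v-f(x,\vartheta))^2-c_2(v-\hat y)^2+CM_\vartheta+C\Lambda^{-3}\dot\Lambda.\tag{12}$$

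*Then for $c_1'>c_1$ and $c_2'<c_2$ there is $C'$, independent of the signals and of $\Lambda_0$, such that for all $\theta\in\Omega$ and $t_1<t_2$,*

$$\int_{t_1}^{t_2}\big[c_2'(v-\hat y)^2-c_1'(v-f(x,\theta))^2\big]dt\le C'/\Lambda_0.$$

*If instead $\Lambda\equiv\Lambda_0$, the bound is $C'\Lambda_0^{-2}+C'e^{-2\tau\Lambda_0}\int_{t_1}^{t_2}\ell^2\,dt$.*

*Proof.* We use the Brudnyi–Ganzburg inequality [2]. It states that for a polynomial $P$ of degree at most $m$ and a measurable set $E\subset\Omega$ of positive volume,

$$\sup_\Omega|P|\le\big(4d\,|\Omega|/|E|\big)^m\sup_E|P|.$$

The quantity $\sup_\Omega|a^T\Phi|$ is bounded away from zero over unit vectors $a$, and $|\Phi|$ is bounded on $\Omega$. Hence the parameters for which a given level is marginal occupy volume at most $Ce^{-\Lambda/m}$.

For an integer $j\ge\Lambda_0$, let $T_j$ be the interval of times in $[t_1,t_2]$ at which $j\le\Lambda<j+1$. Integrating (12) gives

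$$\int_{T_j}\big[c_2(v-\hat y)^2-c_1(v-f(x,\vartheta))^2\big]dt\le Cj^{-2}+C\int_{T_j}M_\vartheta\,dt.\tag{13}$$

Average this inequality over $\vartheta$ uniform in $\theta+e^{-\tau j}(\Omega-\theta)\subset\Omega$. At any time in $T_j$, each level is marginal with probability at most $Ce^{-j/m}e^{\tau dj}=Ce^{-2\tau j}$. Also $|v-s|\le|v-\hat y|+\Delta$. Young's inequality and Assumption 1 therefore give, for every $\varepsilon>0$,

$$\begin{aligned}\mathbb E\,M_\vartheta&\le Ce^{-2\tau j}\Delta\big(|v-\hat y|+\Delta\big)\le\varepsilon(v-\hat y)^2+C_\varepsilon e^{-2\tau j}\ell^2,\\ \mathbb E\,(v-f(x,\vartheta))^2&\le(1+\varepsilon)(v-f(x,\theta))^2+C_\varepsilon e^{-2\tau j}\ell^2.\end{aligned}$$

For small $\varepsilon$, (13) now yields

$$\int_{T_j}\big[c_2'(v-\hat y)^2-c_1'(v-f(x,\theta))^2\big]dt\le C'j^{-2}+C'e^{-2\tau j}\int_{T_j}\ell^2\,dt.$$

If $\Lambda$ is constant, this is the claim. Under (10) we have $\int_{T_j}\ell^2\,dt\le e^{\tau(j+1)}$, and summation over $j\ge\Lambda_0$ finishes the proof. ∎

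*Proof of Theorem 1.*

*Step 1: solutions.* The inclusion $\hat y\in S(x)$ follows from (8). Hence $|v-s|\le C(|\delta|+\Delta)$ on $S(x)$, even if $\theta$ varies in time.

The functions in (6) and (7) are locally Lipschitz in the state, uniformly in $(x,s)$. The jump of the barred quantities at $s=v$ is multiplied by $|v-s|$. For example,

$$r\bar q_\lambda=2(v-s)_+\chi_1(1-p)(1-q_\lambda)+2(s-v)_+\chi_1(p)q_\lambda.$$

On a compact set of states with invertible frames and $\Lambda>0$, the right side of (9), (10) is thus measurable in $t$. Its size and its Lipschitz constant are bounded by a multiple of $\ell^2+\delta^2$. Carathéodory's theorem gives a unique maximal solution.

The quantity $1-\sum_\lambda w_\lambda$ satisfies a homogeneous linear equation, so it stays zero. While the weights are nonnegative,

$$\dot w_\lambda\ge\Gamma_h\,(\beta n^{-h}-2w_\lambda)\int r\,ds.$$

Therefore $w_\lambda\ge\beta n^{-h}/2$ at all times, and $0\le-\log w_\lambda\le\Lambda_0$. The scalar $\Lambda$ is bounded on bounded intervals. Together with Lemma 1(a), this confines the state to a compact subset of the domain on each bounded interval. This proves P1 and the compactness claim in P3.

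*Step 2: storage function.* Fix $\vartheta$, and write $u_\nu=u(A_\nu,\vartheta)$ and $U_\nu=U(A_\nu,\vartheta)$. Define, from the leaves upward,

$$V_\lambda=-\frac{\log w_\lambda}{\Gamma_h},\qquad V_\nu=\frac{U_\nu}{\Gamma_{|\nu|}}+\sum_j\pi_j(u_\nu)V_{\nu j},\qquad V_\vartheta=V_\emptyset.$$

Since $\Gamma_{i+1}\ge2\Gamma_i$, induction gives $|V_\nu|\le4\Lambda/\Gamma_{|\nu|}$ for every word $\nu$. In particular, $|V_\vartheta|\le4\Lambda^{-2}$.

Differentiation of the factors $1/\Gamma_i$ contributes at most $4(h+3)\Lambda^{-3}\dot\Lambda$ to $\dot V_\vartheta$. Denote the rest of the derivative by $\dot V^\circ$.

Put $P_\emptyset=1$ and $P_{\nu j}=P_\nu\pi_j(u_\nu)$. The numbers $P_\lambda$ form a probability vector on the leaves, and $P_\nu$ is their sum over the leaves that extend $\nu$. Writing $\nu\prec\lambda$ for a proper prefix, we get

$$\dot V^\circ=\sum_\lambda P_\lambda\Big[\sum_{\nu\prec\lambda}R_\nu-\frac{\dot w_\lambda}{\Gamma_hw_\lambda}\Big],\qquad R_\nu=\frac{\dot U_\nu}{\Gamma_{|\nu|}}+\sum_jV_{\nu j}\frac d{dt}\pi_j(u_\nu).\tag{14}$$

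The last sum is the cost of moving the cells. By Lemma 1(b) and the choice of gains, it is at most

$$\frac{4\Lambda H}{\Gamma_{|\nu|+1}}|\dot u_\nu|\le\frac1{4k}\cdot\frac kh\int r\sum_l\mu_\nu(a_l)\,ds.$$

Consequently,

$$R_\nu\le\frac kh\int r\sum_l\mu_\nu(a_l)\Big[u_\nu^TK(A_\nu,a_l)u_\nu-\frac3{4k}\Big]ds.\tag{15}$$

From (9) we also have

$$-\frac{\dot w_\lambda}{\Gamma_hw_\lambda}\le\int r\,(\bar q_\lambda-\bar p+\beta)\,ds.\tag{16}$$

*Step 3: one branch.* Fix a leaf $\lambda$ with $P_\lambda>0$, a non-marginal level $s$, and $a=a_l(x,s)$. For each prefix $\nu j$ of $\lambda$ we have $|u_\nu-\zeta_j|<\eta$, and so

$$|\hat a(A_\nu)^Tu_\nu-\xi_{\nu j}|<\eta.$$

This has two consequences.

First, whenever $\kappa(\xi_{\nu j})>0$, the sign of $\xi_{\nu j}$ is that of $a^T\Phi(\vartheta)$. By (6),

$$\sigma_\lambda(a)=(1-\mu_\lambda(a))\operatorname{sign}a^T\Phi(\vartheta).$$

In the product distribution in (7), the $l$-th sign is therefore wrong with probability $\mu_\lambda(a_l)/2$. Assumption 2 and a union bound give

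$$|q_\lambda(s)-\omega_\vartheta(s)|\le\frac12\sum_l\mu_\lambda(a_l).\tag{17}$$

Second, $|\hat a(A_\nu)^Tu_\nu|\le\sqrt{\kappa(\xi_{\nu j})}+2\eta$. By Lemma 1(c), the bracket in (15) is at most

$$4\kappa(\xi_{\nu j})+16\eta^2-\frac3{4k}=4\kappa(\xi_{\nu j})-\frac1{2k}.$$

Along the branch, the terms $\mu_\nu\kappa(\xi_{\nu j})=\mu_\nu-\mu_{\nu j}$ sum to at most one, and $\mu_\nu\ge\mu_\lambda$. The coefficient of $r(s)$ in the sum of the bounds (15) over $\nu\prec\lambda$ is thus at most

$$\frac kh\sum_l\Big(4-\frac h{2k}\mu_\lambda(a_l)\Big)\le\beta-\frac12\sum_l\mu_\lambda(a_l).\tag{18}$$

The negative term in (18) cancels the error in (17). After adding (16), the total coefficient of $r(s)$ is at most $\bar\omega_\vartheta-\bar p+2\beta$.

At a marginal level, the bracket in (15) is at most one and $\bar q_\lambda\le1$. The same bound then holds with $kL+1$ added. Averaging over the leaves in (14), we obtain

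$$\dot V^\circ\le\int r\,\bar\omega_\vartheta\,ds-\int r\,(\bar p-2\beta)\,ds+CM_\vartheta.\tag{19}$$

*Step 4: the gain.* For $p\in[0,1]$,

$$\chi_1(p)(p-2\beta)\ge(1-6\beta)\chi_2(p),\qquad\chi_2(1-p)=1-\chi_2(p).$$

Also $r\le2|v-s|$. Hence (19), Lemma 2 and (8) give

$$\begin{aligned}\dot V^\circ&\le J(\omega_\vartheta)-(1-6\beta)J(\chi_2\circ p)+CM_\vartheta\\&\le(v-f(x,\vartheta))^2-(1-6\beta)(v-\hat y)^2+CM_\vartheta.\end{aligned}$$

This establishes (12). Apply Lemma 3 with $c_1'=1+\beta$ and $c_2'=1-7\beta=(1+\beta)/\gamma^2$. Expanding the definition of $v$ gives, with $f=f(x,\theta)$,

$$(\gamma^2-1)\big[\gamma^{-2}(v-\hat y)^2-(v-f)^2\big]=(\hat y-f)^2-\gamma^2(y-f)^2.$$

On an interval where the true parameter equals $\theta$, the right side is $e^2-\gamma^2\delta^2$. The two conclusions of Lemma 3 are therefore P2 and P3. ∎

*Proof of Theorem 2.* Write $o=\operatorname{sign}(y-s)$. If $r(s)>0$, the definition of $p$ gives $o\,g^T\hat a<1/(10k)$. Hence

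$$g^T\Big(o\hat a-\frac g{10k}\Big)\le\frac{1-|g|^2}{10k},$$

and $|g|\le1$ is preserved. Existence, uniqueness and compactness follow as in Step 1 above.

With $u=u(A,\vartheta)$, put

$$V_\vartheta=\frac{U(A,\vartheta)}{\Lambda^3}+\frac{|g-u|^2}{16k\Lambda^3}.$$

Then $|V_\vartheta|\le3\Lambda^{-2}$, and differentiation of $\Lambda^{-3}$ contributes at most $9\Lambda^{-3}\dot\Lambda$. Let $\dot V^\circ$ again denote the rest of the derivative.

By Lemma 1(b), the motion of $u$ in the second term contributes at most $\frac1{4k}\int r\,ds$. Where $r>0$, the inequality $u^Tg-|g|^2\le1/4$ gives

$$2(g-u)^T\Big(o\hat a-\frac g{10k}\Big)\le\frac1{5k}+\frac1{20k}-2o\,\hat a^Tu=\frac1{4k}-2o\,\hat a^Tu.$$

Therefore

$$\dot V^\circ\le\int r\Big[u^TKu-2o\,\hat a^Tu-\frac1{2k}\Big]ds.$$

At a non-marginal level $s\ne y$ with $\bar\omega_\vartheta(s)=0$, we have $0<o\,\hat a^Tu\le1$. There Lemma 1(c) gives $u^TKu\le2o\,\hat a^Tu$. At every level, $u^TKu-2o\,\hat a^Tu\le3$. Using Lemma 2,

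$$\dot V^\circ\le3J(\omega_\vartheta)-\frac{J(p)}{2k}+6M_\vartheta\le3(y-f(x,\vartheta))^2-\frac{(y-\hat y)^2}{2k}+6M_\vartheta.$$

Lemma 3, with $c_1'=4$ and $c_2'=1/(4k)$, bounds $\int(y-\hat y)^2$ by $16k\int\delta^2$ plus the required remainder. Finally, $e^2\le2(y-\hat y)^2+2\delta^2$ and $32k+2\le36k$. ∎

*Proof of Proposition 1.* (i) Hold $x$ at a point where $f(x,\theta_1)-f(x,\theta_2)=2\delta_0>0$, and hold $y$ midway between these two values. Both parameters explain the data with $|\delta|=\delta_0$. For any prediction, the corresponding errors satisfy $e_1^2+e_2^2\ge2\delta_0^2$. Adding the two instances of (5) on $[0,T]$ and letting $T\to\infty$ gives $\gamma\ge1$.

(ii) For $s\ge0$, the condition $f>s$ reads $|\theta-x_1|<x_2-s$. This verifies Assumption 2, and Assumption 1 is immediate.

Fix $\rho\in(0,1)$ and supply the data $y\equiv0$, $x_2\equiv\rho$. Starting from $t_0=0$, hold $x_1=\hat\theta(t_i)$ after $t_i$ until the first time $t_{i+1}$ at which $|\hat\theta-\hat\theta(t_i)|=\rho/2$, or forever if there is no such time. Causality makes this construction well defined. The times $t_i$ cannot accumulate, since otherwise any continuation of the data would make $\hat\theta$ discontinuous at the limit. Thus $\hat y\ge\rho/2$ for all $t>0$.

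Every $\theta$ explains these data with $\delta=-f(x,\theta)$, and $\int_0^1f(x,\theta)^2\,d\theta\le\rho^3$. For each $T$, some $\theta$ therefore has $\int_0^T\delta^2\le\rho^3T$. Since $e^2=(\hat y+\delta)^2\ge\rho^2/8-\delta^2$, inequality (5) would imply

$$\rho^2T/8\le(\gamma^2+1)\rho^3T+c.$$

This fails for $\rho<1/(8(\gamma^2+1))$ and large $T$. ∎

*Proof of Corollary 1.* By (2), $\dot\psi+\varphi(\psi)=\delta-e$. Square this identity, integrate, and use $\|e\|\le\gamma\|\delta\|+\sqrt{C/\Lambda_0}$ to obtain the stated inequality.

If $\delta\in L_2$, the inequality shows that $\psi$ is bounded and that $\dot\psi,\varphi(\psi)\in L_2$. Then $\varphi(\psi(t))^2$ is uniformly continuous and integrable, so it tends to zero by Barbalat's lemma. Since $\psi$ is bounded and $\varphi$ vanishes only at zero, $\psi(t)\to0$. ∎

## References

[1] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111:310–326, 2005.

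[2] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7:345–356, 1973.

[3] C. Cao, A. M. Annaswamy, and A. Kojic. Parameter convergence in nonlinearly parameterized systems. *IEEE Trans. Automatic Control*, 48(3), 2003.

[4] M. S. Chong, D. Nešić, R. Postoyan, and L. Kuhlmann. Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. *IEEE Trans. Automatic Control*, 60(9), 2015.

[5] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *Advances in Neural Information Processing Systems 34*, 2021.

[6] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114:101–114, 2008.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Computer and System Sciences*, 65:612–625, 2002.

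[8] B. Hassibi and T. Kailath. $H^\infty$ optimal training algorithms and their relation to backpropagation. In *Advances in Neural Information Processing Systems 7*, 1994.

[9] B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality criteria for LMS and backpropagation. In *Advances in Neural Information Processing Systems 6*, pages 351–358, 1993.

[10] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[11] J. P. Hespanha, D. Liberzon, and A. S. Morse. Overcoming the limitations of adaptive control by means of logic-based switching. *Systems & Control Letters*, 49:49–65, 2003.

[12] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning partitions almost optimally. In *Proc. 61st IEEE Symposium on Foundations of Computer Science*, 2020.

[13] H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.

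[14] X. Liu, R. Ortega, H. Su, and J. Chu. Immersion and invariance adaptive control of nonlinearly parameterized nonlinear systems. *IEEE Trans. Automatic Control*, 55(9), 2010.

[15] R. Ortega, V. Gromov, E. Nuño, A. Pyrkin, and J. G. Romero. Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: application to system identification and adaptive control. arXiv:1910.08016, 2019.

[16] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251, 1987.

[17] I. Tyukin, D. Prokhorov, and C. van Leeuwen. Parameter estimation and control for a class of systems with nonlinear parametrization. arXiv:math/0409144, 2004.

[18] I. Tyukin, D. Prokhorov, and C. van Leeuwen. Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. *IEEE Trans. Automatic Control*, 52(9):1543–1559, 2007.
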